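# Semiparametric copula models: Curvature and second-order efficient rank-based estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** For copula models with unknown margins, we determine how far the Fisher information in the ranks of $n$ observations falls short of $n$ times the efficient information. Under smoothness conditions, the leading term of the difference is the integral over $[-\log n,\log n]$ of a curvature density. This density is computed from the efficient score and the Green function of the information operator for the margins. For every family with smooth positive densities on the closed cube, the difference converges to a constant. For the Clayton family, in every dimension, it is asymptotic to an explicit positive multiple of $\log n$. The loss cannot be avoided by using more than the ranks: it determines, up to a bounded number of observations, the smallest integrated risk that any estimator can guarantee over all margins. The posterior mean based on the rank likelihood attains this risk to the same accuracy.

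## 1. Introduction

Consider a random sample of size $n$ from a distribution on $\mathbb R^p$ with copula $C_\theta$, $\theta\in\Theta\subset\mathbb R^k$, and unknown, absolutely continuous margins $F_1,\dots,F_p$. Let $R$ be the $n\times p$ matrix of coordinatewise ranks. Its law depends on $\theta$ only. The ranks therefore form an ordinary parametric experiment, with a score $S_n$ and a Fisher information $I_n$. Semiparametric theory supplies the efficient information $I^*$ of one observation, and $I_n\le nI^*$. The subject of this paper is the difference
$$\Lambda_n=nI^*-I_n .$$

Work on efficiency in copula models has concerned the term of order $n$. The pseudo-likelihood estimator is usually inefficient [Genest and Werker (2002)]. The sieve estimator of Chen, Fan and Tsyrennikov (2006) is efficient but not rank-based. For Gaussian copulas, Klaassen and Wellner (1997) proved efficiency of the normal scores correlation, and Hoff, Niu and Wellner (2014) found the limit of the rank likelihood ratio by the method of Bickel and Ritov (1997). Segers, van den Akker and Werker (2014) used the geometry of the tangent space to construct an efficient rank-based estimator for every smooth correlation structure. They asked how to proceed for other copula families. See Hallin, Werker and Zhou (2026) for a recent first-order treatment of ancillarity and efficiency.

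First-order efficiency leaves open whether ranking wastes three observations or $n^{0.9}$ of them. It also leaves open whether an estimator that uses the data themselves can avoid the waste. These are questions about deficiency [Hodges and Lehmann (1970)]. For linear rank tests, deficiencies were computed by Albers, Bickel and van Zwet (1976) and Bickel and van Zwet (1978). Their expansions are made around a null hypothesis under which ranks and order statistics are independent. At a dependent copula this independence fails, and $S_n$ is a ratio of $np$-dimensional integrals. Second-order minimax results exist for some other semiparametric models, such as shift estimation [Dalalyan, Golubev and Tsybakov (2006)], where the answer is governed by the smoothness of the nuisance function.

We prove that $\Lambda_n$ is a curvature integral (Theorem 3.1). This is an analogue, for an infinite-dimensional group of nuisance transformations, of the Fisher–Rao formula for the information lost by the maximum likelihood estimator [Efron (1975)]. In smooth families such as those of Frank and Plackett, ranking costs a bounded number of observations, and we identify the limit. In the tail dependent Clayton family, the cost is an explicit multiple of $\log n$. We then show that $\Lambda_n$ governs the best risk of all estimators, rank-based or not, and that the rank-likelihood approach of Hoff (2007) attains this risk (Theorem 4.3). First-order efficiency is a by-product.

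The paper is organized as follows. Section 2 defines the curvature, and Section 3 expands the rank score and its variance. Section 4 treats estimation. Section 5 contains the examples, and Section 6 concludes. Detailed proofs are given in the Appendices.

## 2. Tangent space and curvature

### 2.1. Assumptions and notation

In Sections 2 and 3, $\theta$ is fixed and $k=1$. The matrix versions follow by applying the results to linear combinations of the scores.

We work on the logit scale. Put $\sigma(t)=1/(1+e^{-t})$ and $w(t)=2\cosh(t/2)$, so that $\sigma'=w^{-2}$. Let $U$ have law $C_\theta$, with density $c_\theta$, and let $X_j=\sigma^{-1}(U_j)$. The density of $X$ is
$$q(x)=e^{\ell(x)}\prod_j w(x_j)^{-2},\qquad \ell(x)=\log c_\theta(\sigma(x_1),\dots,\sigma(x_p)).$$
The transformed sample has rows $\mathbf X_i=(X_{i1},\dots,X_{ip})$. The norm of a random variable in $L_r$ is $\|\cdot\|_r$.

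Let $\mathbb H$ be the Sobolev space of functions $\zeta:\mathbb R\to\mathbb R^p$ with norm $|\zeta|_+^2=\int(|\zeta'|^2+|\zeta|^2/4)$. We write $|\cdot|_0$ for the norm of $L_2(\mathbb R;\mathbb R^p)$, $|\cdot|_-$ for the norm of the dual space $\mathbb H^*$, and $\langle\cdot,\cdot\rangle$ for the pairing. The evaluations $\delta_{j,t}:\zeta\mapsto\zeta_j(t)$ satisfy
$$|\delta_{j,t}|_-=1,\qquad |\delta_{j,s}-\delta_{j,t}|_-^2\le|s-t|. \tag{2.1}$$
For a differentiable function $g$, put $d_x^g=\sum_j w(x_j)\,\partial_jg(x)\,\delta_{j,x_j}$.

Deforming the margins along the vector field $(w\zeta_j)_j$ produces the score
$$\mathcal O\zeta(x)=\frac1{q(x)}\sum_j\partial_j\{q(x)\,(w\zeta_j)(x_j)\}=J\zeta(x)+\langle d_x^\ell,\zeta\rangle ,$$
where $J\zeta(x)=\sum_j[w\{\zeta_j'+(\tfrac12-\sigma)\zeta_j\}](x_j)$. With $H_j\circ\sigma=\zeta_j/w$, this is the usual score operator $\sum_j(H_j'+H_j\,\partial\log c_\theta/\partial u_j)$ of Bickel et al. (1993, Section 4.7). Its range is the nonparametric part of the tangent space. The efficient score $\varphi$ is the residual of the parametric score $\dot\ell$ after projection on this range, and $I^*=E\varphi(X)^2$.

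**Assumption 2.1.**

(i) The copula model is differentiable in quadratic mean at $\theta$.

(ii) The function $\ell$ is $C^3$, and its derivatives of orders one to three are bounded.

(iii) The function $\varphi$ is $C^3$. For some $\gamma\ge0$ and every $j$, each of its derivatives of orders one to three that involves $x_j$ is bounded by $Ce^{-\gamma|x_j|}$.

Condition (ii) allows unbounded copula densities and tail dependence. Condition (iii) is verified in Section 5.

### 2.2. The information operator

For a bounded matrix-valued function $N$ on $\mathbb R^p$, define
$$([N]\zeta)_j(t)=w(t)^{-1}\sum_l E\{N_{jl}(X)\,(w\zeta_l)(X_l)\mid X_j=t\}.$$
We need three such operators:
$$V=[\nabla^2\ell],\qquad A=[\nabla\varphi\,\nabla\varphi^\top],\qquad B=[\nabla^2\varphi].$$
Put $\varrho(s,t)=\bigl||s|-|t|\bigr|$. Call a kernel *local* if it is bounded by $Ce^{-\tau\varrho(s,t)}$ for some $\tau>0$.

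**Lemma 2.2.** *Let Assumption 2.1 hold.*

(a) *Each $[N]$ is the sum of a bounded multiplication operator and an integral operator with kernel bounded by $Ce^{-\varrho/2}$.*

(b) *We have $E(\partial_j\ell\mid X_j)=E(\partial_j\varphi\mid X_j)=0$.*

(c) *The information operator $M=\mathcal O^*\mathcal O$ equals $-\partial^2+\frac14-V$, and $p^{-1}|\zeta|_+^2\le\langle\zeta,M\zeta\rangle\le C|\zeta|_+^2$.*

(d) *For $\zeta\in\mathbb H$ and $h\in L_2$, we have $E\{\mathcal O\zeta(X)\langle d_X^\varphi,h\rangle\}=-\langle\zeta,Bh\rangle$. Consequently $BGB\le A$, where $G=M^{-1}$.*

(e) *The kernel $\Gamma(s,t)$ of $G$ is Lipschitz. It and its first derivatives are local.*

### 2.3. The curvature density

Let operators act on the first argument of $\Gamma$, and define
$$\kappa(t)=\operatorname{tr}\bigl\{(A\Gamma)(t,t)-\tfrac12(BGB\Gamma)(t,t)\bigr\}. \tag{2.2}$$
By Lemma 2.2, $|\kappa(t)|\le Ce^{-\gamma|t|}$.

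To interpret (2.2), let $Dh(x)=\langle d_x^\varphi,h\rangle$ be the derivative of the efficient score along a deformation of the margins. Let $\Pi=\mathcal OG\mathcal O^*$ be the projection on the nonparametric part of the tangent space. Then $A=D^*D$ and $B=-\mathcal O^*D$. If $\gamma>0$, we obtain, in Hilbert–Schmidt norms,
$$K:=\int_{\mathbb R}\kappa=\|(1-\Pi)DG^{1/2}\|_{\rm HS}^2+\tfrac12\|\Pi DG^{1/2}\|_{\rm HS}^2 . \tag{2.3}$$
Thus $K$ measures how fast the efficient score turns as the margins move. It is positive unless $\varphi=0$.

## 3. The information in the ranks

**Theorem 3.1.** *Let Assumption 2.1 hold. If $\gamma>0$, then*
$$I_n=nI^*-K+o(1).$$
*If $\gamma=0$, then*
$$I_n=nI^*-\int_{-\log n}^{\log n}\kappa(t)\,dt+O\{(\log n)^{1/2}(\log\log n)^2\}.$$
*The constant in the last remainder depends only on $p$ and the bounds in Assumption 2.1.*

The theorem follows from a stochastic expansion of $S_n$. Put
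$$m=(\log\log n)^2,\qquad T=\log n-2m .$$
Let $\chi$ be a smooth cutoff with values in $[0,1]$ that equals $1$ on $[-T,T]$, vanishes outside $[-T-1,T+1]$, and has derivatives bounded uniformly in $n$. Write $B_\chi=\chi B\chi$.

Define $b_y(t)\in\mathbb R^p$ by $b_y(t)_j=\mathcal O[\Gamma_{\cdot j}(\cdot,t)](y)$. Up to the factor $w(t)$, this is the efficient influence function of the $j$th margin when the copula is known. Finally, put
$$\Psi(x,y)=\langle\chi d_x^\varphi,b_y\rangle+\tfrac12\langle b_x,B_\chi b_y\rangle,\qquad Q(\Psi)=\frac1n\sum_{i\ne i'}\Psi(\mathbf X_i,\mathbf X_{i'}).$$

**Proposition 3.2.** *Let Assumption 2.1 hold and put $f_n=\sum_i\varphi(\mathbf X_i)$. Then $S_n=E(f_n\mid R)$ and*
$$\|S_n-f_n-Q(\Psi)\|_2=O(\epsilon_n),$$
*where $\epsilon_n=m$ if $\gamma=0$, and $\epsilon_n\to0$ if $\gamma>0$.*

*Outline of the proofs.* We evaluate $f_n$ at the usual pseudo-observations and add a quadratic correction computed from the ranks. The result is a rank statistic close to $f_n+Q(\Psi)$. Next, we show that $Q(\Psi)$ is nearly the divergence of a vector field that preserves the ranks. Its conditional mean given $R$ is therefore small, which proves the proposition. Since $\Lambda_n=\|f_n-S_n\|_2^2$, the theorem follows by computing the variance of $Q(\Psi)$. See Appendix B. ∎

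## 4. A second-order efficient rank-based estimator

We first show that $I_n$ constrains all estimators. The next result holds for any family of absolutely continuous copulas. It adapts the Ramsey argument for order invariance [Moran, Snir and Manber (1985)]. Yu and Chow (1991) obtained a related reduction for the estimation of a distribution function. Write $F=(F_1,\dots,F_p)$ and $|z|_W^2=z^\top Wz$.

**Proposition 4.1.** *Fix $n$. For every Borel estimator $\delta$, there is a rank-based estimator $\delta^\sharp$, with values in $\mathbb R^k\cup\{\infty\}$, such that*
$$E_\theta|\delta^\sharp-\theta|_W^2\le\sup_F E_{\theta,F}|\delta-\theta|_W^2$$
*for all $\theta$ and all positive definite $W$.*

**Assumption 4.2.** The set $\Theta$ is a closed ball, and the following hold uniformly on it.

(i) Assumption 2.1 holds for each component of $\varphi$.

(ii) The function $\ell(x;\theta)$ is jointly $C^3$, its derivatives grow at most polynomially in $x$, and $|\dot\ell(x;\theta)|\le C(1+|x|)$.

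(iii) Writing $\varphi=\dot\ell+\mathcal O\zeta$, the least favourable field $\eta=w\zeta$ is $C^1$, with $|\eta(0)|+\sup|\eta'|\le C$.

(iv) We have $|\theta-\theta'|\le C\sup_u|C_\theta(u)-C_{\theta'}(u)|$.

Let $\pi$ be a $C^1$ probability density with compact support in the interior of $\Theta$ and with $\int|\nabla\pi|^2/\pi<\infty$. The risk that an estimator guarantees over all margins, averaged with weight $\pi$, is
$$\mathcal R_n(\delta)=\int\sup_F E_{\theta,F}|\delta-\theta|^2_{nI^*(\theta)}\,\pi(\theta)\,d\theta .$$
First-order efficiency corresponds to $\mathcal R_n\to k$. With $P_\theta(R)$ the probability of the observed ranks, define
$$\hat\theta_n=\int_\Theta\theta\,P_\theta(R)\,d\theta\Big/\int_\Theta P_\theta(R)\,d\theta .$$
This estimator involves neither $\pi$ nor the efficient score.

**Theorem 4.3.** *Let Assumption 4.2 hold. For every $\pi$ as above, both $\mathcal R_n(\hat\theta_n)$ and the infimum of $\mathcal R_n(\delta)$ over all estimators are equal to*
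$$k+\frac1n\int\operatorname{tr}\{I^*(\theta)^{-1}\Lambda_n(\theta)\}\,\pi(\theta)\,d\theta+O(1/n).$$

*Outline of the proof.* Proposition 4.1 reduces the problem to rank-based estimators. The identity behind the van Trees inequality [Gill and Levit (1995)] gives the lower bound. It also shows that the bound is attained by any estimator within $O(1/n)$ of $\theta+(nI^*)^{-1}S_n$ in $L_2$. Appendix C verifies this property for $\hat\theta_n$. ∎

**Remark 4.4.** When $\Lambda_n$ is bounded, Theorem 4.3 establishes bounded deficiency, but its remainder absorbs the constant $K$. That constant appears in an exact finite-sample bound. Let $k=1$ and $I_n>0$. Consider estimators that are locally unbiased at $\theta$ for all margins, meaning $E\delta=\theta$ and $E\{\delta\sum_i\dot\ell(\mathbf X_i)\}=1$. The smallest possible value of $\sup_F\operatorname{var}\delta$ is exactly $1/I_n$. Indeed, if the supremum is finite, the limit defining $\delta^\sharp$ in Appendix C holds weakly in $L_2$. So $\delta^\sharp$ is locally unbiased and obeys the Cramér–Rao inequality. Equality holds for $\theta+S_n/I_n$.

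## 5. Examples

**Example 5.1 (Smooth families).** Suppose that $\log c_\theta(u)$ is $C^4$ on $[0,1]^p\times\Theta$. On the uniform scale, write $\varphi=\dot\ell+\sum_j(H_j'+H_j\,\partial_j\log c_\theta)$. The normal equations of the projection are
$$H_j''(u)=-E\Bigl\{\partial_j\dot\ell+\sum_lH_l(U_l)\,\partial_{jl}\log c_\theta\Bigm|U_j=u\Bigr\},\qquad H_j(0)=H_j(1)=0 .$$
Their coefficients are $C^2$. Hence $H_j\in C^4[0,1]$ and $\varphi\in C^3([0,1]^p)$, with bounds that are uniform in $\theta$ by Lemma 2.2(c). Since $\partial/\partial x_j=u_j(1-u_j)\,\partial/\partial u_j$, Assumption 4.2(i)–(iii) holds with $\gamma=1$. Therefore $nI^*-I_n\to K$.

This covers the bivariate Frank and Plackett families. It also covers the Ali–Mikhail–Haq and Farlie–Gumbel–Morgenstern families in the interior of their parameter ranges. Condition (iv) holds for all four, because $C_\theta(\frac12,\frac12)$ has a positive derivative.

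**Example 5.2 (Independence).** If $p=2$ and $C_\theta$ is the independence copula in a smooth family, then $V=0$ and
$$K=\sum_{j=1}^2E\{U_j(1-U_j)(\partial\dot\ell/\partial u_j)^2\}-I^* .$$
For $\dot\ell=3(2u_1-1)(2u_2-1)$, this gives $I^*=1$ and $K=3$. In this case $S_n$ is a multiple of Spearman's statistic, and direct calculation confirms the result: $I_n=n^2(n-1)/(n+1)^2=n-3+O(1/n)$.

**Example 5.3 (Clayton family).** Let
$$C_\alpha(u)=\Bigl(\sum_ju_j^{-1/\alpha}-p+1\Bigr)^{-\alpha},\qquad\alpha>0 .$$
With $\psi$ the digamma function, put
$$\beta=-\frac{\alpha+1}{\alpha+p}\Bigl[\alpha+\frac{(p-1)(\alpha+1)}{\alpha+p+1}\{\psi(\alpha+2)-\psi(2)\}\Bigr]^{-1}.$$
Define functions of $x$, through $y=-x/\alpha$, by
$$\ell_\infty=-(\alpha+p)\log\sum_je^{y_j},\qquad \varphi_\infty=-\log\sum_je^{y_j}+\beta\sum_jy_j\Bigl\{1-\frac{(\alpha+p)e^{y_j}}{\sum_le^{y_l}}\Bigr\}.$$
Let $Z$ be Dirichlet$(\alpha+1,1,\dots,1)$ with $p$ components, and let $x^Z=-\alpha\log Z$. For a matrix function $N$, let $\hat N(\xi)$ be the $p\times p$ matrix whose diagonal and off-diagonal entries are, respectively,
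$$E\,N_{11}(x^Z)\qquad\text{and}\qquad E\bigl[N_{12}(x^Z)(Z_2/Z_1)^{\alpha/2}\cos\{\alpha\xi\log(Z_2/Z_1)\}\bigr].$$
Let $\hat V,\hat A,\hat B$ correspond to $N=\nabla^2\ell_\infty$, $\nabla\varphi_\infty\nabla\varphi_\infty^\top$ and $\nabla^2\varphi_\infty$, with derivatives taken in $x$. Put $\hat M=(\xi^2+\frac14)\mathrm{Id}-\hat V$.

**Theorem 5.4.** *For every $p\ge2$, the Clayton family satisfies Assumption 4.2 on compact intervals of $(0,\infty)$. Moreover,*
$$\frac{nI^*(\alpha)-I_n(\alpha)}{\log n}\longrightarrow\kappa_\infty(\alpha)=\frac1{2\pi}\int_{\mathbb R}\operatorname{tr}\bigl\{\hat A\hat M^{-1}-\tfrac12(\hat B\hat M^{-1})^2\bigr\}\,d\xi\in(0,\infty).$$
*Consequently, both $\inf_\delta\mathcal R_n(\delta)$ and $\mathcal R_n(\hat\theta_n)$ are equal to*
$$1+\frac{\log n}{n}\Bigl\{\int\frac{\kappa_\infty(\alpha)}{I^*(\alpha)}\,\pi(\alpha)\,d\alpha+o(1)\Bigr\}.$$

The proof is in Appendix D.

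## 6. Conclusion and extensions

The tangent space determines the leading term of the information in the ranks. The next term is determined by the way the efficient score turns under deformations of the margins. Each unit interval of the logit scale, up to the sample extremes, contributes to the loss. These contributions are summable for smooth copulas. In the Clayton family they tend to a positive constant in the dependent tail.

Two limitations remain. First, Gaussian copulas violate Assumption 2.1(ii), and we have not verified condition (iii) for the Student and Gumbel families. Second, the lower bound in Theorem 4.3 uses the full class of absolutely continuous margins. We do not know how much of the logarithmic term can be recovered under quantitative restrictions on their tails.

## Appendix A: Proofs for Section 2

*Proof of Lemma 2.2.* (a) The logarithm of each bivariate marginal density $q_{jl}$ is Lipschitz. Hence $q_{jl}(s,t)\le C\int_t^{t+1}q_{jl}(s,\cdot)\le Cw(s)^{-2}$, and likewise with $s$ and $t$ exchanged. It follows that $w(s)w(t)q_{jl}(s,t)\le Ce^{-\varrho(s,t)/2}$.

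(b) For $\ell$, differentiate the identity expressing that the margins of $c_\theta$ are uniform. For smooth, compactly supported $\zeta$, and for $g$ and $\nabla g$ of polynomial growth, integration by parts gives
$$E(g\,\mathcal O\zeta)=-E\langle d_X^g,\zeta\rangle. \tag{A.1}$$
Taking $g=\varphi$ proves the second claim.

(c) Apply (A.1) with $g=\mathcal O\tilde\zeta$, and use (b) and $\partial_jJ\tilde\zeta=w(\tilde\zeta_j''-\tilde\zeta_j/4)$. This gives the formula for $M$, and (a) gives the upper bound. By (A.1) and (b), $E(\mathcal O\zeta\mid X_j)$ is the $j$th summand of $J\zeta$. Its second moment is $\int(\zeta_j'^2+\zeta_j^2/4)$, which gives the lower bound. This part does not use Assumption 2.1(iii).

(d) Apply (A.1) with $g=Dh$ for smooth, compactly supported $h$, use (b), and extend by continuity. Then $BGB=D^*\Pi D\le D^*D=A$.

(e) We use the argument of Combes and Thomas (1973). Fix $t$ and let $v=\min\{\varrho(\cdot,t),N\}$. By (a) and the Schur test,
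$$|\langle e^{\tau v}\zeta,Me^{-\tau v}\zeta\rangle-\langle\zeta,M\zeta\rangle|\le C\tau|\zeta|_+^2$$
for small $\tau$. For $\zeta=e^{\tau v}\Gamma_{\cdot j}(\cdot,t)$, the first pairing equals $\zeta_j(t)\le|\zeta|_+$. So $|\zeta|_+\le2p$ if $\tau$ is small enough. Letting $N\to\infty$ shows that $\Gamma$ is local.

The operator $G_0=(-\partial^2+\frac14)^{-1}$ has kernel $\Gamma_0(s,t)=e^{-|s-t|/2}\mathrm{Id}$, and
$$\Gamma=\Gamma_0+G_0V\Gamma. \tag{A.2}$$
This identity and the symmetry of $\Gamma$ give the derivative bounds. ∎

**Lemma A.1.** *Let $v=(v_{ij})$ be a locally Lipschitz vector field on $\mathbb R^{n\times p}$ such that $v_{ij}=v_{i'j}$ whenever $x_{ij}=x_{i'j}$. Put $\operatorname{div}_qv=\operatorname{div}(q^{\otimes n}v)/q^{\otimes n}$. If $v$ and $\operatorname{div}_qv$ are integrable under $q^{\otimes n}$, then $E(\operatorname{div}_qv\mid R)=0$.*

*Proof.* Each value of $R$ defines a polyhedral cone, and the normal component of $v$ vanishes on its faces. Apply the divergence theorem with a radial cutoff, and let the radius tend to infinity. ∎

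## Appendix B: Proofs for Section 3

Lemma A.1 with $v_{ij}=(w\zeta_j)(x_{ij})$, followed by a density argument, gives $E\{\sum_i\mathcal O\zeta(\mathbf X_i)\mid R\}=0$ for all $\zeta\in\mathbb H$. Hence
$$S_n=E\Bigl\{\sum_i\dot\ell(\mathbf X_i)\Bigm|R\Bigr\}=E(f_n\mid R),\qquad\Lambda_n=\|f_n-S_n\|_2^2 .$$

We may assume $\gamma\le1/16$. The constant $\tau>0$ may decrease from line to line. A quantity is *negligible* if it is $O(e^{-cm})$ for some $c>0$. It remains negligible after multiplication by a power of $\log n$.

All kernels to which $Q$ is applied are centred in both arguments. For such a kernel, $Q$ depends only on the symmetrization, and its $L_2$ norm is at most $\sqrt2$ times that of the kernel.

### B.1. Preliminary bounds

Put
$$a_y(t)_j=w(t)\{1(y_j\le t)-\sigma(t)\}=J[(\Gamma_0)_{\cdot j}(\cdot,t)](y),\qquad e_y(t)=\sum_lw(y_l)e^{-\tau\varrho(t,y_l)} .$$
Then $|a_y(t)|+|b_y(t)|\le Ce_y(t)$ and $Ee_X(t)^2\le C$. The processes $a_X$ and $b_X$ are centred and have bounded covariance operators on $L_2$; that of $b_X$ is $G$. Applying $\mathcal O$ and using (A.2) gives
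$$b_y=a_y+G(d_y^\ell+Va_y). \tag{B.1}$$

Let $\hat X_{ij}=\sigma^{-1}\{R_{ij}/(n+1)\}$ and $\Delta_{ij}=\hat X_{ij}-X_{ij}$. In a given column, let $\Delta_{(i)}$ belong to the entry of rank $i$, and put $i_*=\min(i,n+1-i)$. That entry is distributed as the logarithm of a ratio of independent gamma variables with shapes $i$ and $n+1-i$. Therefore, for every $r$,
$$\|\Delta_{(i)}\|_r\le C_ri_*^{-1/2},\qquad Ee^{|\Delta_{(i)}|/2}\le C,\qquad\Bigl\|\sum_{ij}\Delta_{ij}^2\Bigr\|_r\le C_r\log n. \tag{B.2}$$

The linear approximation of $\Delta_{ij}$ is
$$\varepsilon_{ij}=1(|X_{ij}|\le\log n)\,\frac{w(X_{ij})}n\sum_{i'\ne i}a_{\mathbf X_{i'}}(X_{ij})_j .$$
Put $h=w(X_{ij})/\sqrt n$. Conditionally on $\mathbf X_i$, and also if one further row is given,
$$\|\Delta_{ij}\|_r+\|\varepsilon_{ij}\|_r\le C_rh,\qquad\|\Delta_{ij}-\varepsilon_{ij}\|_r\le C_r\min(h,h^2). \tag{B.3}$$

To see this, write $u=\sigma(X_{ij})$ and $\hat u=R_{ij}/(n+1)$, and assume $u\le\frac12$ by symmetry. The rank is binomial up to a bounded shift. We have $\hat u/u\ge ch^2$ and $E(\hat u/u)\le C(1+h^2)$. Moreover, $1-\hat u\ge1/(n+1)$ always, and $1-\hat u\ge\frac14$ with probability $1-O(e^{-cn})$. Thus $\|\Delta_{ij}\|_r\le C_r(1+|\log h|)$. This settles the case $|X_{ij}|>\log n$, where $h\ge1$.

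Otherwise $h\le2$. The variable $z=(\hat u-u)/\{u(1-u)\}$ then has $L_r$ norms $O(h)$ and differs from $\varepsilon_{ij}$ by $O(h^2)$ in $L_r$. On $\{|z|\le\frac12\}$ we have $|\Delta_{ij}-z|\le Cz^2$, and the complement has probability $O(h^r)$ for every $r$. This proves (B.3).

### B.2. The plug-in statistic

Let $\hat f_n=\sum_i\varphi(\hat{\mathbf X}_i)$. We show that, in $L_2$ and up to an additive constant,
$$\hat f_n-f_n=Q(\Psi_0)+O(\epsilon_n),\qquad\Psi_0(x,y)=\langle\chi d_x^\varphi,a_y\rangle+\tfrac12\langle a_x,B_\chi a_y\rangle. \tag{B.4}$$

Expand $\varphi(\hat{\mathbf X}_i)$ to second order around $\mathbf X_i$. Let $\bar\Delta_{ij}$ be $|\Delta_{ij}|$ times the supremum of $e^{-\gamma|t|/3}$ between $X_{ij}$ and $\hat X_{ij}$. By (B.2),
$$\|\bar\Delta_{(i)}\|_{12}\le Ci_*^{-1/2}(i_*/n)^{\gamma/3}.$$
The Taylor remainder is at most $C\sum\bar\Delta_{ij}^3$, whose $L_2$ norm is $O(n^{-\gamma})$.

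We next replace $\Delta_{ij}$ by $\Delta_{ij}^\circ=\chi(X_{ij})\varepsilon_{ij}$. Let $\mathcal E$ be the set of rows having a coordinate outside $[-T,T]$. Its size has $L_r$ norms $O(e^{2m})$. By Hölder's inequality,
$$\sum_{i\in\mathcal E}\bar\Delta_{ij}^2\le|\mathcal E|^{1/(m+1)}\Bigl(\sum_i\bar\Delta_{ij}^{2+2/m}\Bigr)^{m/(m+1)} .$$
The first factor is bounded in $L_4$. The last sum has $L_4$ norm at most $C\sum_{i\le n}i^{-1-1/m}(i/n)^{2\gamma/3}$. This is $O(m)$ if $\gamma=0$ and $O(n^{-1/m})=o(1)$ otherwise. So the left side is $O(\epsilon_n)$ in $L_2$. Expanding the square and applying (B.3) with two rows given, we also find
$$\Bigl\|\sum_{ij}\chi(X_{ij})^2(\Delta_{ij}-\varepsilon_{ij})^2\Bigr\|_2\le Ce^T/n=Ce^{-2m}.$$

These bounds, (B.2) and Cauchy–Schwarz justify the replacement in the quadratic term, at cost $O(\epsilon_n)$. For the linear term, condition on column $j$. The variables $\partial_j\varphi(\mathbf X_i)$ are then independent, centred and bounded by $Ce^{-\gamma|X_{ij}|}$, so the same bounds apply. After the replacement, the linear term is exactly $Q(\langle\chi d_x^\varphi,a_y\rangle)$.

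It remains to treat $\sum_iZ_i$, where $Z_i=\Delta_i^{\circ\top}\nabla^2\varphi(\mathbf X_i)\Delta_i^\circ$. Let $E_i$ integrate out row $i$, and let $Z_1^{(2)}$ be $Z_1$ with row 2 omitted from the sums defining $\varepsilon$. Since $Z_i-E_iZ_i$ is centred in row $i$,
$$E\Bigl\{\sum_i(Z_i-E_iZ_i)\Bigr\}^2\le nEZ_1^2+n^2E(Z_1-Z_1^{(2)})^2 .$$
Put $\bar h=\max_j(\chi w)(X_{1j})/\sqrt n$. The omitted summands have conditional second moment at most $\bar h^2/n$ and conditional fourth moment at most $C\bar h^4/n$. So the right side is at most $CnE\bar h^4\le Ce^{-2m}$. Finally,
$$\sum_iE_iZ_i=\Bigl(1-\frac2n\Bigr)Q(\langle a_x,B_\chi a_y\rangle)+\frac{n-1}{n^2}\sum_i\langle a_{\mathbf X_i},B_\chi a_{\mathbf X_i}\rangle .$$
The last term has negligible variance, because $|\chi a_y|_0^2\le Ce^T$ and $E|\chi a_X|_0^2\le C\log n$. This proves (B.4).

A first-order expansion, the conditional Marcinkiewicz–Zygmund inequality and (B.2) also give, for every $r$,
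$$\|f_n-S_n\|_r\le2\|f_n-\hat f_n\|_r\le C_r\log n. \tag{B.5}$$

### B.3. A quadratic correction

Let $\tilde\chi$ be a cutoff like $\chi$, with $T+m$ in place of $T$. Let $\bar a_y$ be $a_y$ set to zero outside $[-\log n,\log n]$. For $(g,\vartheta)$ equal to $(\varphi,\chi)$ or $(\ell,\tilde\chi)$, define elements of $\mathbb H^*$ by
$$\hat W^g=n^{-1/2}\sum_i\vartheta d^g_{\hat{\mathbf X}_i},\qquad W^g=n^{-1/2}\sum_iz^g_{\mathbf X_i},\qquad z_y^g=\vartheta\bigl(d_y^g+[\nabla^2g]\bar a_y\bigr).$$
The first of these is rank-based. We claim that $E|\hat W^g-W^g|_-$ is negligible.

Put $g_j(x)=(\vartheta w)(x_j)\partial_jg(x)$. This function and its derivatives up to order two are bounded by
$$\bar w(x_j):=Cw(x_j)1(|x_j|\le T+m+1)\le C\sqrt n\,e^{-m/2}.$$
Suppress $i$, and write $\delta,\hat\delta$ for the evaluations at $X_j,\hat X_j$. With $g_j$ and $\nabla g_j$ evaluated at $\mathbf X$,
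$$g_j(\hat{\mathbf X})\hat\delta=g_j\delta+(\nabla g_j^\top\varepsilon)\delta+g_j(\hat\delta-\delta)+(\nabla g_j^\top\Delta)(\hat\delta-\delta)+O\bigl\{\sqrt n\,e^{-m/2}(|\Delta-\varepsilon|+|\Delta|^2)\bigr\}.$$
Sum over the rows and divide by $\sqrt n$.

- The last term has mean norm $O(e^{-m/2}\log n)$, by (B.2) and (B.3).
- The third term is a sum of independent centred variables given column $j$. By (2.1), its second moment is at most $E\{\bar w(X_j)^2|\Delta_j|\}=O(e^{-m/2}\log n)$.
- The fourth term is negligible by this bound, (B.2) and Cauchy–Schwarz.
- The second term is $n^{-3/2}$ times a sum over pairs of rows. Its kernel is centred in the second row and has second moment $O(ne^{-m}\log n)$. It therefore differs negligibly from its Hájek projection. After summation over $j$, the projected kernel is $\vartheta[\nabla^2g]\bar a_y$, since the terms containing $(\vartheta w)'$ vanish by Lemma 2.2(b).

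This proves the claim.

By Lemma 2.2(a), $|z_y^g|_-\le C\sqrt n\,e^{-m/2}\log n$ and $E|z_X^g|_-^2\le C\log n$. Rosenthal's inequality gives $\|W^g\|_8\le C(\log n)^{1/2}$. Let $e^{-cm}$ be the bound in the claim, and project $\hat W^g$ on the ball of radius $e^{cm/4}$. The projection is a contraction, so the result $\check W^g$ satisfies
$$\|\check W^g-W^g\|_4\le Ce^{-cm/16}+e^{-cm/4}\|W^g\|_8^2,$$
which is negligible.

Consider the rank statistic
$$\langle\check W^\varphi,G\check W^\ell\rangle+\tfrac12\langle G\check W^\ell,B_\chi G\check W^\ell\rangle .$$
Replacing $\check W$ by $W$ has negligible cost in $L_2$. The diagonal terms of the resulting double sum have negligible variance, by the bounds on $z^g$. Up to a constant and a negligible error, the statistic is therefore $Q(\Psi_1)$, where
$$\Psi_1(x,y)=\langle z_x^\varphi,\mu_y\rangle+\tfrac12\langle\mu_x,B_\chi\mu_y\rangle,\qquad\mu_y=Gz_y^\ell .$$

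By (B.1) and locality,
$$|b_y(t)-a_y(t)-\mu_y(t)|\le Ce^{-\tau m}e_y(t),\qquad|t|\le T+1. \tag{B.6}$$
So replacing $b$ by $a+\mu$ in $\Psi$ has negligible cost. After symmetrization, $\Psi_0+\Psi_1$ differs from the resulting kernel by $\langle h_x,\mu_y\rangle$, where $h_x=\chi B(\bar a_x-\chi a_x)$. Lemma 2.2(a) and Assumption 2.1(iii) give
$$\|h_X(t)\|_2\le C\chi(t)e^{-\gamma|t|}e^{-(T-|t|)/2},$$
and thus $E|h_X|_0^2\le Ce^{-2\gamma T}$. By (B.6), $E\langle h,\mu_X\rangle^2\le C|h|_0^2$ for every fixed $h$ supported in $[-T-1,T+1]$. The kernel $\langle h_x,\mu_y\rangle$ therefore has norm $O(e^{-\gamma T})$.

Together with (B.4), this yields a rank statistic $\tilde S_n$ with
$$\|\tilde S_n-f_n-Q(\Psi)\|_2=O(\epsilon_n). \tag{B.7}$$

### B.4. Orthogonality to the ranks

We have $\Psi(x,\cdot)=\mathcal O\zeta_x$, where $\zeta_x=G(\chi d_x^\varphi+\frac12B_\chi b_x)$. Explicitly,
$$\zeta_x(t)_j=\sum_l\Gamma_{jl}(t,x_l)(\chi w)(x_l)\partial_l\varphi(x)+\tfrac12\mathcal O[GB_\chi\Gamma_{\cdot j}(\cdot,t)](x).$$
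Use Lemma 2.2(e) and the equation $(Gh)''=Gh/4-VGh-h$. They show that $\zeta_x(t)$ is locally Lipschitz in $(x,t)$, with
$$|\zeta_x(t)|+|\partial_t\zeta_x(t)|+|\nabla_x\zeta_x(t)|\le Ce_x(t)e^{-\tau(|t|-T)_+}. \tag{B.8}$$
Hence $\Psi^\flat(x,\cdot)=\mathcal O(\tilde\chi\zeta_x)$ differs negligibly from $\Psi$ in $L_2$.

The vector field
$$v_{ij}=\frac1n\sum_{i'=1}^n(\tilde\chi w)(x_{ij})\,\zeta_{\mathbf x_{i'}}(x_{ij})_j$$
satisfies the condition of Lemma A.1 at ties. Its divergence is
$$\operatorname{div}_qv=Q(\Psi^\flat)+\frac1n\sum_i\rho(\mathbf X_i),\qquad\rho(x)=\frac1{q(x)}\sum_j\partial_j\{q(x)(\tilde\chi w)(x_j)\zeta_x(x_j)_j\}.$$
By (B.8),
$$|\rho(x)|\le C\sqrt n\,e^{-m/2}\sum_lw(x_l)e^{-\tau(|x_l|-T-m)_+},$$
so that $E\rho^2\le Cne^{-m}\log n$. The field $v$ is integrable too, and Lemma A.1 applies. In particular $E\rho=0$, and the average of $\rho$ is negligible in $L_2$. It follows that $\|E\{Q(\Psi)\mid R\}\|_2$ is negligible.

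Conditioning (B.7) on $R$ now gives $\|\tilde S_n-S_n\|_2=O(\epsilon_n)$. This proves Proposition 3.2. ∎

### B.5. The variance

For independent copies $X,X'$,
$$EQ(\Psi)^2=(1-1/n)\,E\{\Psi(X,X')^2+\Psi(X,X')\Psi(X',X)\}.$$
Write $\operatorname{Tr}$ for the integral of the trace of a kernel along the diagonal. The covariance of $b_X$ is $G$, and Lemma 2.2(d) gives $E\{b_X\langle d_X^\varphi,h\rangle\}=-GBh$. The last expectation therefore equals
$$\operatorname{Tr}(\chi A\chi G)+\operatorname{Tr}(\chi BG\chi BG)-2\operatorname{Tr}(\chi BGB_\chi G)+\tfrac12\operatorname{Tr}(B_\chi GB_\chi G).$$

In each term, replace the first cutoff by the indicator of $[-T,T]$ and delete the others. By locality, the error is at most $C\int e^{-\gamma|t|-\tau\varrho(t,T)}dt=O(\epsilon_n)$. The result is $\int_{-T}^T\kappa$. Extending the range to $[-\log n,\log n]$ costs $O(me^{-\gamma T})$. Since $\Lambda_n^{1/2}=\|Q(\Psi)\|_2+O(\epsilon_n)$, Theorem 3.1 follows. ∎

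## Appendix C: Proofs for Section 4

*Proof of Proposition 4.1.* Metrize the compact space $\mathbb R^k\cup\{\infty\}$, and partition it into finitely many Borel cells of diameter at most $\epsilon$. Colour a data matrix by the cell that contains its image under $\delta$.

Almost every matrix is a Lebesgue density point of its colour class. Drawing points at random, we therefore obtain arbitrarily large finite sets $\mathcal Y\subset(0,1)$ such that every matrix with $np$ distinct entries in $\mathcal Y$ is such a density point.

Given $y_1<\dots<y_{np}$ in $\mathcal Y$ and a rank matrix $r$, form the matrix with entries $y_{(j-1)n+r_{ij}}$. Label the subset $\{y_1,\dots,y_{np}\}$ by the list of colours obtained as $r$ varies. By Ramsey's theorem, if $\mathcal Y$ is large enough, it contains $pN$ points all of whose $np$-subsets have the same label. Let $\delta_\epsilon(r)$ be a point of the cell that this label assigns to $r$.

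Split the $pN$ points into $p$ consecutive groups of size $N$. Let $F_j^\epsilon$ be uniform on the union of short intervals of equal length centred at the points of group $j$. Under the independence copula, two entries of some column share an interval with probability at most $pn^2/N$. Otherwise, given the intervals, the data are uniform on a small cube. Its centre is a density point of the colour assigned to the ranks of the data. For large $N$ and short enough intervals, $\delta$ is thus within $\epsilon$ of $\delta_\epsilon(R)$ with probability at least $1-\epsilon$.

Along a subsequence of $\epsilon=2^{-i}$, the maps $\delta_\epsilon$ converge to some $\delta^\sharp$. Then $\delta$, evaluated at $((F_j^\epsilon)^{-1}(u_{ij}))$, converges to $\delta^\sharp(R(u))$ for Lebesgue almost every $u$. The convergence therefore holds almost surely under every $C_\theta$. Fatou's lemma completes the proof. ∎

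*Proof of Theorem 4.3.* Fix $\theta$ in the support of $\pi$. All bounds below are uniform in $\theta$. For small $t\in\mathbb R^k$, the density
$$q_t(x)=q(x+\eta(x)t;\theta+t)\prod_j\{1+\eta_j'(x_j)t\}$$
has copula $C_{\theta+t}$ and score $\varphi$ at $t=0$. Put $\lambda_t=\log(q_t/q_0)$. Then $|\nabla_t\lambda_t|\le C(1+|x|)$, and the second and third derivatives in $t$ grow at most polynomially in $x$. Since the margins have exponential tails,
$$E\nabla_t^2\lambda_0=-I^*,\qquad Ee^{2\lambda_t}\le1+C|t|^2 .$$
Also $\sup|C_{\theta+t}-C_\theta|\le(p+1)\int|q_t-q_0|$. By Assumption 4.2(iv), $I^*$ is therefore bounded away from zero.

*Lower bound.* By Proposition 4.1, it suffices to consider finite, rank-based $\delta$. Put $S_\pi=S_n+\nabla\log\pi$. Integration by parts gives $\int E_\theta\{(\delta-\theta)^\top S_\pi\}\pi=k$. Completing the square,
$$\mathcal R_n(\delta)=k+\frac1n\int\operatorname{tr}(I^{*-1}\Lambda_n)\,\pi-\frac1n\int|\nabla\log\pi|^2_{I^{*-1}}\,\pi+\int E_\theta\bigl|\delta-\theta-(nI^*)^{-1}S_\pi\bigr|^2_{nI^*}\,\pi .$$
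This proves the lower bound. It reduces the upper bound to
$$\|\hat\theta_n-\theta-(nI^*)^{-1}S_n\|_2=O(1/n). \tag{C.1}$$

*Upper bound.* Put $s_n=S_n/\sqrt n$ and
$$L(h)=P_{\theta+h/\sqrt n}(R)/P_\theta(R),\qquad L_0(h)=\exp(h^\top s_n-h^\top I^*h/2).$$
Let $h_n=c_1(\log n)^{1/2}$, with $c_1$ a large constant. For $|h|\le h_n$, we have $L(h)=E[\exp\{\sum_i\lambda_{h/\sqrt n}(\mathbf X_i)\}\mid R]$. Taylor's formula turns this into
$$L(h)=L_0(h)\,E\bigl[\exp\{h^\top(f_n-S_n)/\sqrt n+\rho(h)\}\bigm|R\bigr],\qquad|\rho(h)|\le Z(1+|h|^3)/\sqrt n,$$
where $Z$ has bounded moments of every order.

By (B.5), the event $\Omega=\{Z+|f_n-S_n|\le n^{1/4}\}$ fails with probability smaller than any power of $1/n$. On $\Omega$, the exponent tends to zero uniformly in $h$, and we use $|e^z-1-z|\le z^2$. Since $E(f_n-S_n\mid R)=0$, we obtain
$$|L(h)-L_0(h)|\le L_0(h)\,Z'(1+|h|^3)/\sqrt n+L_1(h). \tag{C.2}$$
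Here
$$Z'=C\,E\bigl\{Z+|f_n-S_n|^2/\sqrt n+(\sqrt n+|f_n-S_n|)1_{\Omega^c}\bigm|R\bigr\}$$
has bounded moments, and $L_1(h)$ is the contribution of $\Omega^c$ to $L(h)$. By Cauchy–Schwarz, $EL_1(h)\le e^{C|h|^2}P(\Omega^c)^{1/2}$, which is smaller than any power of $1/n$.

For $|h|>h_n$, we use the empirical copula $\hat C_n$. Kiefer's (1961) exponential inequality for multivariate empirical distribution functions implies $P_\theta(\sqrt n\sup|\hat C_n-C_\theta|>z)\le Ce^{-cz^2}$. By Assumption 4.2(iv), there is thus a rank-measurable event $\Omega'$ such that $P_\theta(\Omega'^c)$ and $E\{L(h)1_{\Omega'}\}=P_{\theta+h/\sqrt n}(\Omega')$ are both at most $Ce^{-ch_n^2}$. Moreover, Jensen's inequality gives $Ee^{z^\top s_n}\le e^{C|z|^2}$ for $|z|\le c\sqrt n$.

If $c_1$ is large enough, it follows that, outside an event of probability $O(n^{-3})$,
$$\int_{|h|>h_n}(1+|h|)L+\int_{|h|\le h_n}(1+|h|)L_1\le\frac1n,\qquad|I^{*-1}s_n|\le\frac{h_n}2,\qquad Z'(1+|s_n|^3)\le n^{1/4}.$$
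Now $L_0$ is proportional to the $N(I^{*-1}s_n,I^{*-1})$ density, and $\int L_0\ge c$. So (C.2) yields
$$|\sqrt n(\hat\theta_n-\theta)-I^{*-1}s_n|\le C(1+Z')(1+|s_n|^3)/\sqrt n .$$
The exceptional event contributes $o(1/n)$ to (C.1), because $\Theta$ is bounded and $\|s_n\|_4\le C$. This proves (C.1). ∎

## Appendix D: Proof of Theorem 5.4

Assumption 2.1(i)–(ii) and Assumption 4.2(ii) follow by differentiating the Clayton density. For Assumption 4.2(iv), note that $-\log C_\alpha(\frac12,\frac12,1,\dots,1)=\alpha g(1/\alpha)$, where $g(z)=\log(2^{1+z}-1)$ is strictly concave and $g(0)=0$. The derivative in $\alpha$ is therefore positive.

### D.1. The least favourable field

Use the coordinates $y_j=\log(u_j^{-1/\alpha}-1)$. The derivative $dy/dx$ is negative and bounded away from zero and infinity. Its own derivatives decay exponentially at both ends, and $y=-x/\alpha+o(1)$ as $x\to-\infty$.

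Put $\Sigma=1+\sum_je^{y_j}$, $\pi_j=e^{y_j}/\Sigma$ and $\pi_0=1/\Sigma$. The density of $Y$ is proportional to $\Sigma^{-\alpha-p}\prod_je^{y_j}$. Its score for $\alpha$ is $\text{const}-\log\Sigma$. This differs from $\dot\ell$ by the nuisance score of the field $\log u/\{\alpha(1-u)\}$, which is Lipschitz in $x$.

By uniqueness, the remaining part of the least favourable field is the same in each coordinate. In this appendix we denote it by $\eta(y)\partial_y$. Then
$$\varphi=\text{const}-\log\Sigma+\sum_j\bigl[\eta'(y_j)+\eta(y_j)\{1-(\alpha+p)\pi_j\}\bigr]$$
and
$$\frac{\partial\varphi}{\partial y_1}=-\pi_1+\eta''(y_1)+\eta'(y_1)\{1-(\alpha+p)\pi_1\}-(\alpha+p)\pi_1\Bigl[\pi_0\eta(y_1)+\sum_{l\ge2}\pi_l\{\eta(y_1)-\eta(y_l)\}\Bigr]. \tag{D.1}$$

The vector $Z=(\pi_0+\pi_1,\pi_2,\dots,\pi_p)$ is Dirichlet$(\alpha+1,1,\dots,1)$ and independent of $Y_1$. Write $\bar y=\log(1+e^y)$ and $\sigma=\sigma(y)$, so that $1-\sigma=e^{-\bar y}$. Given $Y_1=y$, we have $\pi_1=\sigma Z_1$ and $Y_l=\bar y+\log(Z_l/Z_1)$ for $l\ge2$.

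The normal equation says that (D.1) has conditional mean zero. It reads $\mathcal L\eta=\sigma(\alpha+1)/(\alpha+p)$, initially in the weak sense, where
$$\mathcal L\eta=\eta''+\{1-(\alpha+1)\sigma\}\eta'-c_2\sigma e^{-\bar y}\eta+\sigma\int\{\eta(\bar y+z)-\eta(y)\}\,\nu(dz).$$
Here $c_2=(\alpha+1)(\alpha+2)/(\alpha+p+1)$. The measure $\nu$ has mass $(p-1)(\alpha+1)/(\alpha+p+1)$. After normalization, it is the law of the logarithm of a ratio of independent gamma variables with shapes $2$ and $\alpha+2$. In particular, $\int z\,d\nu<0$ and $\int e^{-3z/2}d\nu<\infty$.

The operator obeys a maximum principle: if $g\,\partial_y$ corresponds to an element of $\mathbb H$ and $\mathcal Lg\le0$, then $g\ge0$. Indeed, let $\zeta^\pm$ correspond to the positive and negative parts of $g$. By (A.1), $\langle\zeta^-,M(\zeta^+-\zeta^-)\rangle\ge0$. Since $\partial_{jl}\ell\ge0$ for $j\ne l$, we also have $\langle\zeta^-,M\zeta^+\rangle\le0$. Lemma 2.2(c) forces $\zeta^-=0$.

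Direct calculation gives $\mathcal L1=-c_2\sigma e^{-\bar y}$ and
$$\mathcal L\bar y=\sigma\Bigl\{-\alpha+\int z\,d\nu+O(e^{-\bar y/2})\Bigr\},\qquad\mathcal Le^{-\bar y/2}=\sigma e^{-\bar y/2}\{c_3+O(e^{-\bar y})\},$$
where $c_3=\frac14+\frac\alpha2+\int(e^{-z/2}-1)\,d\nu>0$. By the definition of $\beta$, the function $\eta_1=\eta-\beta\bar y$ satisfies $|\mathcal L\eta_1|\le C\sigma e^{-\bar y/2}$. For large $C'$,
$$\mathcal L(C'-e^{-\bar y/2})\le-c_3\sigma e^{-\bar y/2}.$$
The maximum principle now shows that $\eta_1$ is bounded.

It follows that $\eta_1''+\{1-(\alpha+1)\sigma\}\eta_1'$ is bounded. Interior estimates on unit intervals bound $\eta'$ and $\eta''$, and differentiating the equation bounds the higher derivatives.

We have $\pi_1\pi_0\le e^{-|y_1|}$ and $\pi_1\pi_l\le e^{-|y_1-y_l|}$. The derivatives of these products obey the same bounds up to constants. Thus (D.1) and its first two derivatives are bounded. All constants are locally uniform in $\alpha$. This proves Assumption 4.2(i) and (iii), with $\gamma=0$.

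### D.2. Limits of the curvature density

As $y\to-\infty$, the equation gives $\eta''+\eta'=O(e^y)$. Since $\eta'$ is bounded, both $\eta'$ and $\eta''$ are $O(e^y)$. So (D.1) is $O(e^{y_1})$, uniformly in the other coordinates. By interpolation, its first derivatives tend to zero uniformly as well. Hence $\kappa(t)\to0$ as $t\to+\infty$.

As $y\to+\infty$, every limit point $g$ of the translates of $\eta_1$ is a bounded solution of
$$g''-\alpha g'+\int\{g(\cdot+z)-g\}\,\nu(dz)=0 .$$
The symbol of this equation has negative real part at every nonzero frequency. The Fourier transform of $g$ is therefore supported at the origin, and the bounded function $g$ is constant. Thus $\eta'\to\beta$, and the higher derivatives of $\eta$ tend to zero. By (D.1), when all coordinates of $x$ are shifted to $-\infty$, the functions $\nabla\varphi$, $\nabla^2\varphi$ and $\nabla^2\ell$ converge to their counterparts in Example 5.3.

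Given $X_1=t\to-\infty$, the density of $(X_l-t)_{l\ge2}$ converges to that of $(-\alpha\log(Z_l/Z_1))_{l\ge2}$. Also $w(t+z)/w(t)\to e^{-z/2}$. The bivariate Clayton density is at most $C/\max(u_1,u_2)$, so the integral kernels of $V$, $A$ and $B$ are bounded by $Ce^{-|s-t|/2}$.

Translate these three operators by $t\to-\infty$. By Scheffé's lemma and dominated convergence, each of their rows converges in $\mathbb H^*$. The operators themselves converge strongly on $L_2$ to the convolution operators with symbols $\hat V$, $\hat A$ and $\hat B$. The translates of $M$ are uniformly coercive. Their inverses therefore converge strongly from $\mathbb H^*$ to $\mathbb H$, to the operator with symbol $\hat M^{-1}$. Substitution in (2.2) and Fourier inversion give $\kappa(t)\to\kappa_\infty(\alpha)$.

The inequality $BGB\le A$ passes to the limit, so
$$\kappa_\infty\ge\frac1{4\pi}\int\operatorname{tr}(\hat A\hat M^{-1})\,d\xi .$$
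This is positive, because $\hat A\ge0$ and $\operatorname{tr}\hat A=pE\{\partial_1\varphi_\infty(x^Z)\}^2>0$. Theorem 3.1 now gives $\Lambda_n/\log n\to\kappa_\infty$. The ratio is bounded locally uniformly in $\alpha$, so Theorem 4.3 and dominated convergence give the risk expansion. ∎
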